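# Cooldown Cannot Close the Gap: The Optimal Schedule and Last-Iterate Loss of Normalized Methods under Multiplicative Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Under gradient-proportional noise, SGD converges geometrically at a constant learning rate, while signSGD and normalized SGD stall until the rate is decayed. Singh, Mishra and Raut (2026) proved this dissociation for constant rates and left open what the best decay achieves. We show that the dissociation survives every schedule. On separable strongly convex objectives, the smallest expected loss of signSGD after $T$ steps is $\Theta(T^{-1/4}e^{-2\sqrt{JT}})$, where $J$ is an explicit function of the probability of a correct sign. The lower bound on the distance to the minimizer holds for every differentiable objective and every deterministic schedule, monotone or not. It is attained by a short stable phase followed by the cooldown $\eta_t\propto\exp\sqrt{J(T-t)}$, and every schedule with the optimal exponent has this shape on a logarithmic scale. Linear cooldown reaches only order $T^{-4}$. In one dimension we also find the number of steps needed for a given accuracy and confidence, including its leading constant. Finally, on every strongly convex $(L_0,L_1)$-smooth objective, the optimal loss of both signSGD and normalized SGD is $\exp(-\Theta(\sqrt T))$. No moment assumption on the noise is needed for these bounds.

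## 1 Introduction

Warmup–stable–decay (WSD) schedules end training with a cooldown of the learning rate (Hu et al. 2024; Hägele et al. 2024). Singh, Mishra and Raut (2026), cited below as SMR, showed that the need for this phase can depend on the optimizer alone. On a quadratic with multiplicative noise, constant-rate SGD contracts geometrically. With the same loss and noise, signSGD and normalized SGD have a loss floor of order $\eta^2$. SMR conclude that these methods need cooldown. They pose as an open problem a tight last-iterate analysis under $(L_0,L_1)$-smoothness that would identify the best cooldown shape.

A floor at constant rate does not say how much is lost by normalizing. The SGD step shrinks geometrically, so one might expect a geometrically decaying rate to give signSGD the same speed. Without noise, such decay does give geometric convergence (Goffin 1977). With noise, ruling it out requires a lower bound over all sequences of rates, including those with restarts and spikes.

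This paper proves that bound and matches it up to a constant factor. Once the rate has been lowered, a run of wrong signs can carry the iterate farther than the remaining steps can bring it back. A schedule must guard against this at every scale, and we show that its total protection over all scales is fixed by $T$.

We work in the multiplicative noise model of SMR. Let $p\in(\frac12,1)$ be the probability that a gradient coordinate has the correct sign, let $q=1-p$, and put
$$
J=-\int_0^{\log(p/q)}\log\big(pe^{-u}+qe^{u}\big)\,\frac{du}{u}. \tag{1}
$$
The results are the following.

- **The optimal loss.** On separable objectives, the best schedule for signSGD has expected loss $\Theta(T^{-1/4}e^{-2\sqrt{JT}})$ (Prop. 1). This covers the quadratic and quartic objectives of SMR.
- **The optimal shape.** Every schedule with the optimal exponent is *root-exponential*: $\log\eta_t=\sqrt{J(T-t)}-\sqrt{JT}+o(\sqrt T)$ at all but $o(T)$ steps (Prop. 2). A linear cooldown of $N$ steps gains only a factor $\Theta(N^2)$ (Prop. 3).
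- **Fixed confidence.** In one dimension, relative accuracy $\varepsilon$ with failure probability $\delta<q$ takes $(1+o(1))J^{-1}\log(1/\varepsilon)\log(\log(1/\varepsilon)/\delta)$ steps (Prop. 4).
- **A global theorem.** For signSGD and normalized SGD on any strongly convex $(L_0,L_1)$-smooth objective, the optimal loss is $\exp(-\Theta(\sqrt T))$. The constants in the exponent depend neither on $L_1$ nor on the initial point (Prop. 5).

| Method and schedule | $\mathbb E[f(x_T)]/f(x_0)$ |
|---|---|
| SGD, constant rate, $\mathbb E Z^2=1$ (SMR, Prop. 1) | $\big(\sigma_1^2/(1+\sigma_1^2)\big)^T$ |
| signSGD, constant rate | $\Theta(T^{-2})$ |
| signSGD, linear cooldown of $N$ steps | $\Theta(T^{-2}N^{-2})$ |
| signSGD, best of all schedules | $\Theta(T^{-1/4}e^{-2\sqrt{JT}})$ |

*Table 1: Tuned last-iterate loss on a one-dimensional quadratic with multiplicative noise.*

## 2 Setup and Noise Model

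We minimize a differentiable $f:\mathbb R^d\to\mathbb R$ with minimum value $0$ at the origin, starting from a fixed $x_0\ne0$. The observed gradient is
$$
\hat g_{t,i}=\partial_if(x_t)+\sigma_1|\partial_if(x_t)|\,Z_{t,i},
$$
where the $Z_{t,i}$ are i.i.d. copies of a continuous symmetric variable $Z$. By symmetry, $\hat g_{t,i}=\partial_if(x_t)W_{t,i}$ with $W_{t,i}$ i.i.d. copies of $W=1+\sigma_1Z$. We assume $p:=\mathbb P(W>0)\in(\frac12,1)$. This holds for Gaussian, Student and Cauchy noise at every $\sigma_1>0$.

The update is $x_{t+1}=x_t-\eta_tU_t$. For signSGD (Bernstein et al. 2018), $U_t=\operatorname{sign}(\hat g_t)$. For normalized SGD, $U_t=\hat g_t/\|\hat g_t\|$. Steps always have full length: the sign of zero is a fair coin, and the zero vector normalizes to a random unit vector.

A *schedule* is any deterministic sequence $\eta_0,\dots,\eta_{T-1}\ge0$. It may depend on $T$, $f$, $x_0$ and the noise law. The optimal loss is
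$$
\mathcal L_T=\inf_{\text{schedules}}\mathbb E[f(x_T)].
$$

We call $f$ *separable* if $f(x)=\sum_if_i(x_i)$ with each $f_i$ twice continuously differentiable, strongly convex, and of minimum value $0$ at $0$. For signSGD on such $f$ with a given schedule, only finitely many values of $x_{0,i}$ can lead to a zero coordinate. The tie rule is therefore irrelevant under the continuous initialization used by SMR.

We count time backward by writing $a_n=\eta_{T-n}$ for $1\le n\le T$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $p$ and may change between lines. We often use $z_+^2\le e^z$, where $z_+=\max(z,0)$.

## 3 Every Schedule Has the Same Budget

Let $B\ge1$. A nonnegative process $R_t$ with deterministic $R_0$ has *type $(q,B)$* if
$$
R_{t+1}\ge R_t+\eta_tX_t,
$$
where the $X_t$ are i.i.d., equal to $1$ with probability $q>0$ and to $-B$ otherwise. We need $B>1$ only for normalized SGD. In this section constants may depend on $(q,B)$.

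Put $Y_n=X_{T-n}$ for $n\le T$. Treat the initial distance as one further step, with $a_{T+1}=R_0$ and $Y_{T+1}=1$. With $S_n=\sum_{k\le n}a_kY_k$, iterating the inequality gives
$$
R_T\ge\max_{0\le n\le T+1}S_n. \tag{2}
$$

**Lemma 1 (Reduction to a walk).** *Run signSGD, fix a coordinate $i$, and let $R_t=|x_{t,i}|$. For every $f$, this process has type $(q,1)$. If $f$ is separable, then also*
$$
R_T\le\max\Big\{R_0+S_T,\ \max_{1\le n\le T}(2a_n+S_n)\Big\}. \tag{3}
$$

*Proof.* Call step $t$ outward if $x_{t,i}U_{t,i}\le0$. An outward step increases $R_t$ by $\eta_t$, and any step decreases it by at most $\eta_t$. Given the past, the step is outward with some probability $\pi_t\ge q$. Set $X_t=1$ if it is outward and an extra coin of bias $q/\pi_t$ succeeds, and $X_t=-1$ otherwise. Then $X_t$ is independent of the past and has the required law.

For separable $f$ we have $\pi_t=q$ whenever $R_t>0$, so $R_{t+1}=|R_t+\eta_tX_t|$ for all $t$. If $R_t+\eta_tX_t$ is never negative, then $R_T=R_0+S_T$. Otherwise let $t=T-n$ be the last time it is negative. Then $Y_n=-1$ and $R_{t+1}\le a_n$, so $R_T\le a_n+S_{n-1}=2a_n+S_n$. ∎

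Define
$$
\Lambda(u)=\log\mathbb E\,e^{uX_0},\qquad \psi=(-\Lambda)_+,\qquad J=\int_0^\infty\psi(u)\frac{du}u .
$$
The integral is finite, because $\psi(u)\le Bu$ and $\psi(u)=0$ for $u\ge\log(1/q)$. When $B=1$, the function $\psi$ is concave on $[0,u_*]$, where $u_*=\log(p/q)$, and vanishes from $u_*$ on. In that case $J$ is the constant (1).

The *protection* of a schedule at scale $1/\theta$ is
$$
F(\theta)=\sum_{t<T}\psi(\theta\eta_t).
$$
Substituting $u=\theta\eta_t$ shows that each nonzero step contributes exactly $J$ to $\int F\,d\theta/\theta$, whatever its size. Hence every schedule obeys the budget
$$
\int_0^\infty F(\theta)\,\frac{d\theta}{\theta}\le JT. \tag{4}
$$
The next lemma shows that an error at a poorly protected scale is likely to survive to time $T$.

**Lemma 2 (Crossing inequality).** *Let $R_t$ have type $(q,B)$. Fix $r,\theta>0$, $b\ge0$ and $0\le m<n\le T+1$. Let $\tau$ be the first $k\le T+1$ with $S_k>r$, or $\infty$ if there is none. Take numbers $w_k\ge-\min\{\Lambda(\theta a_k),b\}$ and put $G_k=\sum_{m<j\le k}w_j$. Then*
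$$
\mathbb E\big[e^{\theta(S_m-r)};\tau>m\big]\le\frac{e^b}{q}\,\mathbb E\big[e^{G_{\tau\wedge(n-1)}};m<\tau\le n\big]+e^{G_{n-1}-\theta a_n}. \tag{5}
$$
*In particular,*
$$
\mathbb P(m<\tau\le n)\ge q\Big(e^{-F(\theta)}\,\mathbb E\big[e^{\theta(S_m-r)};\tau>m\big]-e^{-\theta a_n}\Big). \tag{6}
$$

*Proof.* Let $\phi(z)=\min\{e^z,e^b/q\}$. For $z\le0$ and $u\ge0$,
$$
\mathbb E\,\phi(z+uX_0)\ge e^{z+\min\{\Lambda(u),b\}}.
$$
Indeed, if $e^{z+u}\le e^b/q$, the left side equals $e^{z+\Lambda(u)}$. Otherwise the outcome $X_0=1$ alone contributes $e^b$.

Therefore $\mathbf 1\{\tau>m\}\,\phi(\theta(S_{k\wedge\tau}-r))\,e^{G_{k\wedge\tau}}$, for $m\le k\le n-1$, is a submartingale in the filtration of $Y_1,Y_2,\dots$. So the left side of (5) is at most
$$
\frac{e^b}q\,\mathbb E[e^{G_\tau};m<\tau<n]+e^{G_{n-1}}\,\mathbb E\big[e^{\theta(S_{n-1}-r)};\tau\ge n\big].
$$
Split the last expectation in two. Where $S_{n-1}+a_n\le r$, the integrand is at most $e^{-\theta a_n}$. Elsewhere it is at most $1$, and $\tau=n$ with conditional probability at least $q$. The expectation is thus at most $e^{-\theta a_n}+\mathbb P(\tau=n)/q$, which proves (5).

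For (6), take $b=0$ and $w_k=\psi(\theta a_k)$, so that $G_k\le F(\theta)$ for $k\le T$. ∎

By (2), $\tau<\infty$ implies $R_T>r$. This already gives the correct exponent.

**Corollary 1 (The cost of accuracy).** *Let $R_t$ have type $(q,B)$. If $R_0=1$ and $\mathbb E R_T^2\le e^{-2M}$ with $M\ge1$, then*
$$
F(e^\ell)\ge2(M-\ell)-C\qquad\text{for }\log(2M)\le\ell\le M. \tag{7}
$$
*Consequently, for any $R_0$ and any schedule, $\mathbb E R_T^2\ge R_0^2\,(T+2)^{-C}e^{-2\sqrt{JT}}$.*

*Proof.* Apply (6) with $m=0$, $n=T+1$ and $\theta=1/r=e^\ell$. With Markov's inequality this gives
$$
q\big(e^{-1-F(e^\ell)}-e^{-2M}\big)\le\mathbb P(R_T>e^{-\ell})\le e^{2\ell-2M},
$$
and (7) follows. Integrating (7) and using (4) gives $(M-\log 2M)^2-CM\le JT$, so $M\le\sqrt{JT}+C\log(T+2)$. General $R_0$ follows by scaling. ∎

The polynomial prefactor needs a sharper statement, obtained by averaging (5) over $\theta$. Its proof is in Appendix A.

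**Lemma 3 (Protection of a window).** *Let $R_t$ have type $(q,1)$ with $q<\frac12$. For $r>0$ and $0\le D\le R_0/r-4$,*
$$
\int_{1/r}^{e/r}F(\theta)\frac{d\theta}\theta\ \ge\ D-C\,\frac{e^D}{\sqrt{1+D}}\,\mathbb P(R_T>r).
$$

## 4 No Schedule Restores Geometric Convergence

Sections 4–6 concern signSGD, so $B=1$. The *root-exponential* schedule with peak rate $\eta$ and cooldown length $N$ is
$$
\eta_t=\eta\,\min\Big\{1,\ \exp\big(\sqrt{J(T-t)}-\sqrt{JN}\big)\Big\}. \tag{8}
$$
Put $\omega=\psi(u_*/2)=-\log(2\sqrt{pq})>0$. The following is our main result.

**Proposition 1 (Optimal loss over all schedules).**

*(i) (Lower bound.) For every differentiable $f$, every $T\ge1$ and every schedule,*
$$
\mathbb E\|x_T\|^2\ge c\,\|x_0\|^2\,T^{-1/4}e^{-2\sqrt{JT}}.
$$

*(ii) (Attainment.) Let $f$ be separable. Use (8) with*
$$
\eta=\frac{\|x_0\|_\infty}{\sqrt T},\qquad T-N=\Big\lceil\frac{u_*/2+2\sqrt J}{\omega}\,\sqrt T\Big\rceil,
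$$
*where $T$ is large enough that $N\ge T/2$. Then every coordinate satisfies*
$$
\mathbb E\,x_{T,i}^2\le C\,\|x_0\|_\infty^2\,T^{-1/4}e^{-2\sqrt{JT}}.
$$

*(iii) (Loss.) For separable $f$, $\mathcal L_T=\Theta(T^{-1/4}e^{-2\sqrt{JT}})$, with constants depending on $p$, $f$ and $x_0$.*

*Proof of (i).* By Lemma 1 it suffices to treat one coordinate with $R_0>0$. Let $M$ be the least positive integer with $M^2+\frac12M\log M\ge JT$. For $1\le j\le M$ put
$$
r_j=\frac{R_0\,e^{j-M}}{7M},\qquad D_j=2j+\tfrac12\log j.
$$
Then $D_j\le3M\le R_0/r_j-4$ and $e^{D_j}/\sqrt{1+D_j}\le e^{2j}$. Since $\log M!\ge M\log M-M$, we also have $\sum_jD_j\ge JT+M/2$.

The windows $[1/r_j,e/r_j]$ have disjoint interiors. Summing Lemma 3 over them and using (4),
$$
\frac M2\le C\sum_{j=1}^Me^{2j}\,\mathbb P(R_T>r_j)\le C\,\frac{M^2e^{2M}}{R_0^2}\,\mathbb E R_T^2 .
$$
The last step uses $\sum_jr_j^2\mathbf 1\{R_T>r_j\}\le2R_T^2$. Thus $\mathbb E R_T^2\ge cR_0^2e^{-2M}/M$.

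By minimality of $M$, completing the square gives $M+\frac14\log M\le\sqrt{JT}+C$. Hence
$$
e^{-2M}/M\ge cM^{-1/2}e^{-2\sqrt{JT}}\ge cT^{-1/4}e^{-2\sqrt{JT}}.
$$

*Proof of (ii).* We first show that for all $m\ge1$,
$$
\sum_{k=1}^m\psi\big(u_*e^{\sqrt{Jk}-\sqrt{Jm}}\big)\ge2\sqrt{Jm}-C. \tag{9}
$$
The summand is a bounded unimodal function of $k\in[0,m]$, so the sum is within $C$ of the integral. With $v=\sqrt{Jm}-\sqrt{Jk}$, the integral equals
$$
\frac2J\int_0^{\sqrt{Jm}}\big(\sqrt{Jm}-v\big)\,\psi(u_*e^{-v})\,dv .
$$
Extending the range to $[0,\infty)$ can only decrease it. Now $\int_0^\infty\psi(u_*e^{-v})\,dv=J$, and $\int_0^\infty v\,\psi(u_*e^{-v})\,dv<\infty$ because $\psi(u)\le u$. This proves (9).

By (3),
$$
\mathbb E R_T^2\le\mathbb E(R_0+S_T)_+^2+\sum_{n=1}^T\mathbb E(2a_n+S_n)_+^2 . \tag{10}
$$
Fix $n$. Put $m=\min(n,N)$, $u_k=u_*a_k/a_n\in(0,u_*]$ and $\Sigma=\sum_{k\le n}u_kY_k$. Let $Q$ be the probability measure with density proportional to $e^{\Sigma}$. Under $Q$, the $Y_k$ with $k\le n$ are independent and $Q(Y_k=1)\in[q,p]$.

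For $m-\sqrt m\le k\le m$ we have $u_k\ge u_*e^{-\sqrt J}$, so $\operatorname{Var}_Q\Sigma\ge c\sqrt m$. We use the Berry–Esseen theorem (Feller 1971, XVI.5): a sum of independent centered variables bounded by $K$, with total variance $s^2$, has distribution function within $6K/s$ of that of $\mathcal N(0,s^2)$. It follows that $Q(\Sigma\in I)\le Cm^{-1/4}$ for every unit interval $I$.

Changing measure, summing over unit intervals and using (9),
$$
\begin{aligned}
\mathbb E(2a_n+S_n)_+^2&=\frac{a_n^2}{u_*^2}\,e^{-\sum_{k\le n}\psi(u_k)}\,\mathbb E_Q\big[(2u_*+\Sigma)_+^2\,e^{-\Sigma}\big]\\
&\le Ca_n^2\,e^{-2\sqrt{Jm}}\,m^{-1/4}=C\eta^2e^{-2\sqrt{JN}}m^{-1/4}.
\end{aligned}
$$
Since $\sqrt N\ge\sqrt T-C$, the sum in (10) is at most $C\eta^2T^{3/4}e^{-2\sqrt{JT}}$, which is the claimed order.

For the first term of (10), take $\theta=u_*/(2\eta)$. Every step has $\Lambda(\theta a_k)\le0$, and each stable step has $\Lambda(\theta a_k)=-\omega$. So
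$$
\mathbb E(R_0+S_T)_+^2\le\theta^{-2}e^{\theta R_0-\omega(T-N)}\le C\eta^2e^{-2\sqrt{JT}}.
$$

*Proof of (iii).* Strong convexity and (i) give the lower bound. For the schedule in (ii), $\sqrt N-\sqrt n\ge(N-n)/(2\sqrt N)$ for $n\le N$, which gives $\sum_t\eta_t\le C\|x_0\|_\infty$. The iterates therefore stay in a box that does not depend on $T$. On that box $f(x)$ is at most a constant times $\|x\|^2$, and (ii) applies. ∎

**Remark 1 (The constant $J$).** The exponent does not depend on the curvature, and it depends on the noise only through $p$. Hoeffding's lemma gives $\psi(u)\ge(2p-1)u-u^2/2$, so $J\ge(2p-1)^2$. For Gaussian noise with $\sigma_1=0.5$, quadrature gives $J\approx2.16$.

**Mechanism.** Roughly, an error of size $e^{-\ell}$ survives with probability $e^{-F(e^\ell)}$. A loss of $e^{-2M}$ therefore needs protection $2(M-\ell)$ at each $\ell\in[0,M]$. The total is $M^2$, and the budget is $JT$. Large errors need the most protection, so the logarithm of the rate falls slowly at first and fastest at the end.

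## 5 The Optimal Cooldown Is Root-Exponential

**Proposition 2 (Uniqueness of the shape).** *Fix $f$ and $x_0$. Take one schedule for each $T$, and suppose $\mathbb E\|x_T\|^2\le\exp(-(2-o(1))\sqrt{JT})$. Then for every $\alpha>0$, all but $o(T)$ indices $t$ satisfy*
$$
\Big|\log\eta_t-\big(\sqrt{J(T-t)}-\sqrt{JT}\big)\Big|\le\alpha\sqrt T .
$$

*Proof.* Take a coordinate with $R_0>0$ and rescale so that $R_0=1$. Choose $M=(1-o(1))\sqrt{JT}$ with $\mathbb E R_T^2\le e^{-2M}$, and put $h_t=(M+\log\eta_t)_+$.

With probability at least $q$ we have $R_{t+1}\ge\eta_t$. Corollary 1, applied conditionally to the remaining steps, gives $e^{-2M}\ge q\eta_t^2(T+2)^{-C}e^{-2\sqrt{J(T-t)}}$. So, uniformly in $t$,
$$
h_t\le\sqrt{J(T-t)}+O(\log T). \tag{11}
$$
Next multiply (7) by $M-\ell$ and integrate:
$$
\big(\tfrac23-o(1)\big)M^3\le\int_{\mathbb R}(M-\ell)_+F(e^\ell)\,d\ell
=\sum_t\int_0^{u_*}(M+\log\eta_t-\log u)_+\,\psi(u)\frac{du}u .
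$$
The right side is at most $J\sum_th_t+CT$. Hence $\sum_th_t\ge\sum_t\sqrt{J(T-t)}-o(T^{3/2})$. Together with (11), this gives
$$
\sum_t\big|h_t-\sqrt{J(T-t)}\big|=o(T^{3/2}).
$$
In particular, $h_t=0$ for only $o(T)$ indices. At the other indices $h_t=M+\log\eta_t$, and the claim follows. ∎

The WSD family studied by SMR decays linearly, and it falls far short of the optimum.

**Proposition 3 (Linear cooldown).** *Let $d=1$, let $f$ be separable, and let $\eta_t=\eta\min\{1,(T-t)/N\}$ with $1\le N\le T$. Then*
$$
\frac{c\,x_0^2}{T^2N^2}\le\inf_{\eta\ge0}\mathbb E\,x_T^2\le\frac{C\,x_0^2}{T^2N^2}.
$$

*Proof.* If $\eta<R_0/(2T)$, then $R_T\ge R_0/2$. Otherwise the last step gives $\mathbb E R_T^2\ge q(\eta/N)^2\ge qR_0^2/(2TN)^2$.

For the upper bound take $\eta=4u_*R_0/(\omega T)$. Fix $n$ and let $\theta=u_*/(2a_n)$. For $n/2\le k\le n$ we have $\theta a_k\in[u_*/4,u_*/2]$, so $\psi(\theta a_k)\ge\omega/2$ by concavity. Thus $\mathbb E e^{\theta S_n}\le e^{-\omega n/4}$. Now (10) gives
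$$
\mathbb E R_T^2\le C\eta^2e^{-\omega T/8}+C\sum_{n\ge1}\Big(\frac{\eta n}N\Big)^2e^{-\omega n/4}\le\frac{C\eta^2}{N^2}.\qquad∎
$$

**Remark 2 (Published sweeps).** The case $N=1$ is the constant rate, so linear cooldown gains a factor $\Theta(N^2)$. Table 3 of SMR reports signSGD gains of $1.7\times10^6$ and $1.5\times10^6$ at $N=1900$, and $5.8\times10^6$ at $N=3400$. These equal $0.47N^2$, $0.42N^2$ and $0.50N^2$. The last comes from a deep linear network, which Proposition 3 does not cover.

**Remark 3 (The horizon must be known).** No single infinite schedule has $\mathbb E\|x_T\|^2=O(T^{-2-\alpha})$ with $\alpha>0$. Since $\mathbb E R_{t+1}^2\ge q\eta_t^2$, such a schedule would be summable. Choose a coordinate with $R_0>0$ and an $m$ with $\sum_{t\ge m}\eta_t\le R_0/2$. With probability at least $q^m$ the first $m$ steps are outward, and then $R_T\ge R_0/2$ for all $T$.

## 6 The Dissociation Holds at Fixed Confidence

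The expected loss in Proposition 1 is driven by rare runs. Allowing a failure probability improves the rate, but does not make it geometric.

**Proposition 4 (Steps needed for given accuracy and confidence).** *Let $d=1$ and let $f$ be separable. Let $T^\star(\varepsilon,\delta)$ be the least $T$ for which some schedule has $\mathbb P(|x_T|>\varepsilon|x_0|)\le\delta$. As $\varepsilon\to0$, uniformly in $\delta\in(0,q)$,*
$$
T^\star(\varepsilon,\delta)=\frac{1+o(1)}{J}\,\log\frac1\varepsilon\;\log\frac{\log(1/\varepsilon)}{\delta}.
$$
*This is attained by a geometric schedule.*

The lower bound applies (6) to crossings at different scales and shows that these events overlap little. The full proof is in Appendix B.

For fixed $\delta<q$, the best accuracy after $T$ steps is therefore $\exp(-(J+o(1))T/\log T)$. The range of $\delta$ cannot be enlarged, because the single step $\eta_0=|x_0|$ lands on the minimizer with probability $1-q$.

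## 7 A Global Theorem under $(L_0,L_1)$-Smoothness

We now drop separability and treat both optimizers. Let $f$ be twice continuously differentiable and $\mu$-strongly convex, with $\|\nabla^2f\|\le L_0+L_1\|\nabla f\|$ (Zhang et al. 2020). For signSGD put $\|\cdot\|_*=\|\cdot\|_1$ and $\Delta=d$. For normalized SGD put $\|\cdot\|_*=\|\cdot\|_2$ and $\Delta=1$. In both cases $\|U_t\|^2=\Delta$ and $|\langle g,U_t\rangle|\le\|g\|_*$.

**Lemma 4 (Positive alignment).** *There is $\kappa\in(0,1]$, depending only on $d$ and the law of $W$, such that*
$$
\mathbb E[\langle\nabla f(x_t),U_t\rangle\mid x_t]\ge\kappa\|\nabla f(x_t)\|_*.
$$
*For signSGD, $\kappa=2p-1$.*

*Proof.* The signSGD case is immediate. For normalized SGD, scale the gradient $g$ to unit length. Then $\langle g,U_t\rangle=\sum_ig_i^2W_i/(\sum_jg_j^2W_j^2)^{1/2}$.

Fix $i$ with $g_i\ne0$ and condition on the other $W_j$. The $i$th term is $h(W_i)$, where $h$ is odd, nondecreasing, and positive on $(0,\infty)$. By symmetry,
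$$
2\,\mathbb E\,h(W_i)=\mathbb E\big[h(\sigma_1Z+1)-h(\sigma_1Z-1)\big].
$$
The integrand is nonnegative. It is positive on $\{|\sigma_1Z|<1\}$, which has probability $2p-1>0$. So $\mathbb E\langle g,U_t\rangle>0$. This expectation is continuous in $g$ by dominated convergence, and so has a positive minimum on the unit sphere. ∎

**Proposition 5 (Both methods, any dimension).** *For signSGD and for normalized SGD, from any $x_0\ne0$,*
$$
-C_*\le\liminf_{T\to\infty}\frac{\log\mathcal L_T}{\sqrt T}\le\limsup_{T\to\infty}\frac{\log\mathcal L_T}{\sqrt T}\le-2\kappa\Big(\frac{\mu}{\Delta L_0}\Big)^{1/4}.
$$
*For signSGD, $C_*=2\sqrt J$. For normalized SGD, $C_*<\infty$ depends only on $d$, $L_0/\mu$ and the law of $W$. The upper bound is approached by a stable phase followed by a root-exponential cooldown.*

The proof is in Appendix C. The upper bound uses $\sqrt{2f}$ in place of $R_t$. The stable phase brings the iterate to a region where the curvature is at most about $L_0$, which removes $L_1$ from the exponent. The lower bound shows that $\|x_t\|$ has type $(q',B)$ near the minimizer, for suitable $q'$ and $B$.

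## 8 Scope and What Remains Open

**Predetermined rates.** The lower bounds concern the last iterate under rates fixed in advance. They do not cover rates chosen from observed gradients, momentum, or additive noise. They also need $p<1$, so that signs are sometimes wrong.

**Constants.** The loss is determined up to a constant factor for signSGD on separable objectives. For non-separable objectives, and for normalized SGD with $d>1$, we determine the order $\sqrt T$ of the exponent but not its constant.

**What is new.** An upper bound $e^{-c\sqrt T}$ with unspecified $c$ is to be expected from known step-decay guarantees for sharp problems, by taking the failure probability equal to the squared accuracy. The contributions here are the budget argument, the lower bounds over all schedules, the exact exponent and the order of the prefactor, and the optimal shape.

The probabilistic tools are classical. The time reversal in (2) is that of Lindley (1952). Lemma 2 is a truncated form of the exponential martingale argument used by Kingman (1964). Averaging it over $\theta$ follows the method of mixtures (Robbins 1970). The tilting step in Proposition 1(ii) follows Bahadur and Ranga Rao (1960), and the drift estimate in Appendix C follows Hajek (1982).

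## 9 Related Work

The closest work is SMR, whose model and question we adopt. The SGD side of the dissociation is the linear convergence under strong growth of Schmidt and Le Roux (2013).

In one dimension our recursion is also the stochastic subgradient method on the sharp function $(2p-1)|x|$, so our lower bounds apply to that method. For sharp problems, Lim (2011) obtains mean error $O(1/T)$. Law, Walton and Yang (2022) prove exponential concentration at the scale of the step size and derive linear convergence results from it. Davis, Drusvyatskiy and Charisopoulos (2019) obtain the upper bound $O(\log(1/\varepsilon)\log(\log(1/\varepsilon)/\delta))$ for a restarted ensemble method. Proposition 4 shows that no schedule for the plain method improves on this order, including the iterated logarithm. Jeong, Needell and Rebrova (2024) prove a high-probability rate $\exp(-cT/\log^2T)$ for geometric decay in corrupted regression.

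Adaptive procedures fall outside our bounds. Yu, Banerjee and Ritov (2025) obtain a stretched-exponential rate for sequential-test bisection at a jump. Noisy binary search needs only $O(\log(1/\varepsilon)+\log(1/\delta))$ sign queries (Burnashev and Zigangirov 1974; Gretta and Price 2024). The slowdown we prove therefore comes from fixing the step lengths in advance.

Schaipp et al. (2025) relate practical schedules to convex last-iterate bounds. Takezawa and Gorbunov (2026) analyze deterministic normalized descent with linear decay. Li et al. (2026) optimize SGD schedules under functional scaling laws, and Kim, Song and Yun (2026) and Wang et al. (2026) study signSGD schedules in related scaling models. These works concern polynomial rates in other noise and curvature regimes.

## 10 Conclusion

Cooldown removes the noise floor of normalized methods, but no cooldown gives them the geometric convergence of SGD. For signSGD on separable objectives, the best expected loss is of order $T^{-1/4}e^{-2\sqrt{JT}}$, and reaching its exponent forces a root-exponential shape. The exponent has order $\sqrt T$ for both signSGD and normalized SGD on all strongly convex $(L_0,L_1)$-smooth objectives. Its exact constant beyond the separable case, and the effect of momentum, remain open.

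# Technical Appendix

## A. Protection of a Window (Lemma 3)

For $s\in[1,e]$ and $k\le T$ define
$$
G_k(s)=-\sum_{j\le k:\ a_j\le u_*r}\Lambda(sa_j/r).
$$
Then $G_k(s)\le F(s/r)$.

**Level sets.** Let $G=G_k$. We claim that for $v\ge0$,
$$
\int_1^ee^{G(s)}\,\mathbf 1\{G(s)\le v\}\,ds\le\frac{Ce^v}{\sqrt{1+v}}. \tag{12}
$$
The function $\Lambda''$ is continuous with values in $(0,1]$. So for $0\le u\le eu_*$,
$$
u\Lambda'(u)-\Lambda(u)=\int_0^uy\Lambda''(y)\,dy\le Cu^2\Lambda''(u).
$$
Summing over the terms of $G$ shows that $G$ is concave and
$$
G(s)\le sG'(s)-Cs^2G''(s). \tag{13}
$$

For an integer $j\ge1$, the set $\{j\le G\le j+1\}$ is a union of at most two intervals. Suppose one of them has length $3h>0$, and note that $h\le1$. On its middle third, concavity gives $|G'|\le1/h$, so the integral of $-G''$ there is at most $2/h$. Integrating (13) over the middle third gives $jh\le e+C/h$. Hence $h\le C/\sqrt j$.

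The left side of (12) is therefore at most $C+C\sum_{1\le j\le v}e^j/\sqrt j$, which proves (12).

**Averaging the crossing inequality.** Apply (5) with $\theta=s/r$, $m=0$, $n=T+1$ and $b=eu_*$. Take $w_j=-\Lambda(sa_j/r)$ if $a_j\le u_*r$, and $w_j=0$ otherwise. These choices are allowed, because $\Lambda(sa_j/r)\le b$ in the first case and $\Lambda(sa_j/r)\ge0$ in the second. We obtain
$$
e^{-e}\le e^{-s}\le C\,\mathbb E\big[e^{G_{\tau\wedge T}(s)};\tau<\infty\big]+e^{F(s/r)-R_0/r}.
$$

For $0\le v\le D$ let $E_v=\{s\in[1,e]:F(s/r)\le v\}$. On $E_v$ the last term is at most $e^{-4}\le\frac12e^{-e}$, and every $G_k(s)$ is at most $v$. Integrating over $E_v$ and using (12),
$$
|E_v|\le\frac{Ce^v}{\sqrt{1+v}}\,\mathbb P(\tau<\infty)\le\frac{Ce^v}{\sqrt{1+v}}\,\mathbb P(R_T>r).
$$
The measure $ds/s$ on $[1,e]$ has total mass $1$ and density at most $1$. Therefore
$$
\int_1^eF(s/r)\frac{ds}s\ge\int_0^D(1-|E_v|)\,dv\ge D-\frac{Ce^D}{\sqrt{1+D}}\,\mathbb P(R_T>r).\qquad∎
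$$

## B. Fixed Confidence (Proposition 4)

Rescale so that $R_0=1$. Put $M=\log(1/\varepsilon)$ and $H=\log(M/\delta)$. Then $H\ge\log M\to\infty$, and the claim is $T^\star=(1+o(1))MH/J$.

**Lower bound.** Suppose $\mathbb P(R_T>\varepsilon)\le\delta<q$. We may assume $T\le MH/J$. Define $\tau$ with $r=\varepsilon$, so that $\mathbb P(\tau<\infty)\le\delta$, and let $A_k=a_1+\dots+a_k$.

On $\{Y_k=1\}$, which has probability at least $q$, we have $S_k\ge a_k-A_{k-1}$. Since $\delta<q$, this forces
$$
A_k\le2A_{k-1}+\varepsilon\qquad(1\le k\le T+1). \tag{14}
$$

Let $\theta$ range over $[H,H/(M\varepsilon)]$, which has $d\theta/\theta$-measure $M'=M-\log M$. Let $m(\theta)$ be the last index with $\theta A_m\le1$, and let $n(\theta)$ be the first with $\theta a_n\ge H$. The latter exists because $a_{T+1}=1$, and $m(\theta)<n(\theta)$ because $H>1$.

For $m=m(\theta)$ we have $\mathbb P(\tau>m)\ge\frac12$ and $\theta(S_m-\varepsilon)\ge-1-H/M$. So (6) gives
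$$
\mathbb P\big(m(\theta)<\tau\le n(\theta)\big)\ge q\Big(\tfrac12e^{-1-H/M-F(\theta)}-e^{-H}\Big). \tag{15}
$$

If $m(\theta)<k\le n(\theta)$, then by (14),
$$
1<\theta A_k\le2\theta A_{k-1}+\theta\varepsilon\le(2T+1)H.
$$
For each $k$, the set of such $\theta$ thus has $d\theta/\theta$-measure at most $\log((2T+1)H)\le CH$. Hence the left side of (15) integrates to at most $CH\delta$. On the right side use Jensen's inequality and (4):
$$
CH\delta\ge qM'\Big(\tfrac12e^{-1-H/M-JT/M'}-e^{-H}\Big).
$$
Since $\delta=Me^{-H}$, this yields
$$
JT\ge M'\big(H-H/M-\log H-C\big)=(1-o(1))MH.
$$

**Upper bound.** Put
$$
\gamma=\frac{J-2u_*/M}{H+2\log H},\qquad T=\Big\lceil\frac{M+\log M}\gamma\Big\rceil,\qquad a_n=\varepsilon(1-e^{-\gamma})e^{\gamma n}.
$$
For small $\varepsilon$ we have $0<\gamma\le1$, and $T=(1+o(1))MH/J$.

Fix $n$ and let $\theta=u_*/a_n$. Then $\theta\varepsilon=\sum_{j\ge n}u_*e^{-\gamma j}\ge\sum_{j\ge n}\psi(u_*e^{-\gamma j})$. Comparing a unimodal sum with its integral,
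$$
\mathbb E\,e^{\theta(S_n-\varepsilon)}\le\exp\Big(-\sum_{j\ge0}\psi(u_*e^{-\gamma j})\Big)\le Ce^{-J/\gamma}.
$$
Markov's inequality gives $\mathbb P(2a_n+S_n>\varepsilon)\le Ce^{-J/\gamma}$. Since $a_T\ge M\gamma/2$, it also gives $\mathbb P(1+S_T>\varepsilon)\le Ce^{-(J-2u_*/M)/\gamma}$. By (3),
$$
\mathbb P(R_T>\varepsilon)\le C(T+1)e^{-H}H^{-2}\le C\delta/H,
$$
which is at most $\delta$ for small $\varepsilon$. ∎

## C. General Objectives (Proposition 5)

In this appendix, constants may depend on everything except $T$ and the schedule.

**A drift estimate.** Fix $0<\alpha<\kappa$. Put $V_t=\sqrt{2f(x_t)}$ and $\beta=\sqrt\mu\,(\kappa-\alpha)$. Let $\mathcal B$ be a closed ball about the origin on which $\nabla^2f\preceq LI$, and define
$$
\bar w=\sqrt{\Delta L},\qquad K=\frac{\bar w^2}{2\alpha\sqrt\mu},\qquad\tilde u=\frac{2(\kappa-\alpha)}{\bar w},\qquad\tilde\psi(u)=\beta u\Big(1-\frac u{\tilde u}\Big).
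$$
Suppose $\eta_t>0$ and the ball of radius $\eta_t\sqrt\Delta$ about $x_t$ lies in $\mathcal B$. We claim that
$$
V_{t+1}\le V_t+\bar w\eta_t, \tag{16}
$$
and that, if $V_t\ge K\eta_t$ and $0\le\theta\eta_t\le\tilde u$,
$$
\mathbb E\big[e^{\theta V_{t+1}}\mid x_t\big]\le e^{\theta V_t-\tilde\psi(\theta\eta_t)}. \tag{17}
$$

Write $g=\nabla f(x_t)=\bar Hx_t$, where $\bar H$ is an averaged Hessian with $0\preceq\bar H\preceq LI$. Then $x_t-g/L\in\mathcal B$, so $0\le f(x_t-g/L)\le f(x_t)-\|g\|^2/(2L)$. With strong convexity, this gives $\sqrt\mu\,V_t\le\|g\|_*\le\bar wV_t$. Smoothness on $\mathcal B$ gives
$$
V_{t+1}^2\le V_t^2-2\eta_t\langle g,U_t\rangle+\bar w^2\eta_t^2,
$$
and (16) follows.

If $V_t\ge K\eta_t$, put $w=\|g\|_*/V_t\in[\sqrt\mu,\bar w]$. Concavity of the square root gives
$$
V_{t+1}-V_t\le-\eta_t\langle g,U_t\rangle/V_t+\alpha w\eta_t.
$$
The variable $\langle g,U_t\rangle/V_t$ lies in $[-w,w]$, and its mean is at least $\kappa w$ by Lemma 4. With $u=\theta\eta_t$, Hoeffding's lemma gives
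$$
\log\mathbb E\big[e^{\theta(V_{t+1}-V_t)}\mid x_t\big]\le-uw\big(\kappa-\alpha-uw/2\big)\le-\tilde\psi(u).
$$
This is (17).

**The schedule.** Since $\nabla f(0)=0$, there is $\rho>0$ with $\nabla^2f\preceq(1+\alpha)L_0I$ on the ball of radius $3\rho$. For this small ball,
$$
\tilde J:=\int_0^{\tilde u}\tilde\psi(u)\frac{du}u=(\kappa-\alpha)^2\sqrt{\frac{\mu}{(1+\alpha)\Delta L_0}}.
$$
Use (8) with $\tilde J$ in place of $J$, and with
$$
\eta=\frac{4V_0}{\alpha\beta T},\qquad N=\lfloor(1-\alpha)T\rfloor.
$$
The sum of all rates is bounded. So all possible iterates lie in a fixed large ball, on which $f$ and its Hessian are bounded. The rates in the cooldown sum to $O(T^{-1/2})$.

**The stable phase.** Apply (16) and (17) on the large ball. Let $\tilde u_1$ be its value of $\tilde u$, and take $\theta=\tilde u_1/(2\eta)$. For $t<T-N$,
$$
\mathbb E\,e^{\theta V_{t+1}}\le e^{-\theta\eta\beta/2}\,\mathbb E\,e^{\theta V_t}+C.
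$$
Let $t_1=\lceil\alpha T/2\rceil$. Since $t_1\eta\beta/2\ge V_0$, we get $\mathbb E e^{\theta V_t}\le C$ for $t_1\le t\le T-N$. Here $\theta$ is proportional to $T$. So, except with probability $e^{-\Omega(T)}$, we have $V_t\le\min\{\sqrt\mu\,\rho,V_0/2\}$ throughout this range.

Because $\|x_t\|\le V_t/\sqrt\mu$ and the cooldown moves the iterate by $o(1)$, the event
$$
\mathcal G=\{V_{t_1}\le V_0/2\ \text{ and }\ \|x_t\|\le2\rho\text{ for }t_1\le t\le T\}
$$
fails with probability $e^{-\Omega(T)}$. Its complement contributes $e^{-\Omega(T)}$ to the expected loss.

**The cooldown.** Now use the constants of the small ball, and take $T$ large enough that $\eta\sqrt\Delta\le\rho$. Let $\mathcal G_n$ be the part of $\mathcal G$ on which $T-n$ is the last $t\in[t_1,T)$ with $V_t<K\eta_t$. On $\mathcal G_n$, (16) gives $V_{T-n+1}\le(K+\bar w)a_n$.

Take $\theta=\tilde u/a_n$ and iterate (17) over the remaining steps, keeping at each step the indicator of $\{\|x_t\|\le2\rho,\ V_t\ge K\eta_t\}$. This gives
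$$
\mathbb E[e^{\theta V_T};\mathcal G_n]\le C\exp\Big(-\sum_{k<n}\tilde\psi(\theta a_k)\Big)\le Ce^{-2\sqrt{\tilde J\min(n,N)}}.
$$
The second inequality is (9) for $\tilde\psi$, together with $\tilde\psi(\tilde u)=0$. The proof of (9) applies because it used only concavity, nonnegativity and a linear upper bound. Hence $\mathbb E[V_T^2;\mathcal G_n]\le C\eta^2e^{-2\sqrt{\tilde JN}}$.

On the remaining part $\mathcal G_\infty$ of $\mathcal G$, we have $V_t\ge K\eta_t$ for all $t\in[t_1,T)$. Iterating (17) from $t_1$ with $\theta=\tilde u/(2\eta)$ gives
$$
\mathbb E[e^{\theta V_T};\mathcal G_\infty]\le\exp\Big(\theta\big(V_0/2-(T-N-t_1)\eta\beta/2\big)\Big)=e^{-\Omega(T)},
$$
since $(T-N-t_1)\eta\beta/2\to V_0$.

Adding the parts gives $\mathbb E f(x_T)\le Ce^{-2\sqrt{\tilde JN}}$ for large $T$. Letting $T\to\infty$ and then $\alpha\to0$ proves the upper bound.

**Lower bound near the minimizer.** For signSGD the lower bound is Proposition 1(i). For normalized SGD, choose $0<\rho\le\|x_0\|$ with $\nabla^2f\preceq2L_0I$ on the ball of radius $2\rho$. Put $\zeta=\mu/(4L_0)\le\frac14$. On that ball, $g=\nabla f(x)$ satisfies
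$$
\langle g,x\rangle\ge\mu\|x\|^2\ge2\zeta\|g\|\|x\|.
$$

Since $q>0$, the support of $W$ contains a point $-y<0$. The event that $|W_{t,i}+y|\le\zeta y$ for all $i$ has probability $q'=\mathbb P(|W+y|\le\zeta y)^d>0$. On this event $\|\hat g_t+yg\|\le\zeta y\|g\|$. If $x_t$ is in the ball, it follows that
$$
-\langle\hat g_t,x_t\rangle\ge\zeta y\|g\|\|x_t\|,\qquad\|\hat g_t\|\le2y\|g\|.
$$
Therefore $\|x_{t+1}\|\ge\|x_t\|+\zeta\eta_t/2$, which also holds if $x_t=0$. In every case $\|x_{t+1}\|\ge\|x_t\|-\eta_t$.

So for a run that cannot leave the ball, $\|x_t\|$ has type $(q',2/\zeta)$ with rates $\zeta\eta_t/2$. Let $J'<\infty$ be the constant of this type from Section 3. It depends only on $d$, $L_0/\mu$ and the law of $W$.

**Lower bound for arbitrary schedules.** If every rate is below $\rho/(2T)$, then $\|x_T\|\ge\rho/2$. Otherwise let $s$ be the last index with $\eta_s\ge\rho/(2T)$. With conditional probability at least $q^d$, we have $\hat g_{s,i}x_{s,i}\le0$ for all $i$, and then $\|x_{s+1}\|\ge\eta_s\ge\rho/(2T)$.

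The later rates sum to at most $\rho/2$. If $\|x_{s+1}\|>\rho$, then $\|x_T\|\ge\rho/2$. If not, the rest of the run cannot leave the ball, and Corollary 1 applies conditionally on $x_{s+1}$. In all cases,
$$
\mathbb E f(x_T)\ge\frac\mu2\,\mathbb E\|x_T\|^2\ge c\,T^{-C}e^{-2\sqrt{J'T}}.
$$
So $C_*=2\sqrt{J'}$ suffices. ∎
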